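\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\overline{G}}
\newcommand{\tx}{\widetilde{x}_n}
\newcommand{\toP}{\rightarrow_{\PP}}

\begin{document}

\title[The sum-product Hill process of growing order]{On the sum-product Hill process of growing order and its uniform Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the statistics
\[
T_n(p)=\frac{1}{k\,p!}\sum_{i=1}^{k}\bigl(\min(Y_{n-i+1,n},Y_{n-l,n})-Y_{n-k,n}\bigr)^p ,
\]
where $Y_{1,n}\le\dots\le Y_{n,n}$ are the ordered logarithms of a sample from a distribution in the extremal domain. Lo proved that the finite-dimensional distributions of this process in $p$ are asymptotically Gaussian. We show that the standardized process has a Gaussian approximation in the supremum norm over $1\le p\le p_n$ if and only if its last margin is asymptotically standard normal, and if and only if a Lindeberg condition holds at the single order $p_n$. No second order condition is needed. The error has a non-asymptotic bound whose constant does not depend on the distribution. The admissible range ends at $(\frac12+o(1))\log k$ in the Fr\'echet domain and at $k^{1/\gamma+o(1)}$ in the Weibull domain of index $\gamma$. On the whole of this range we obtain convergence to Lo's extremal process under optimal weights, and a Darling--Erd\H{o}s law for the maximum over $p$. These two results need no further assumption in the Weibull domain and mild ones elsewhere.
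\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $X_1,X_2,\dots$ be independent random variables with a common distribution function (d.f.) $F$ such that $F(1)=0$. The variables $Y_i=\log X_i$ have the d.f. $G(y)=F(e^y)$. We write $Y_{1,n}\le\dots\le Y_{n,n}$ for their order statistics and $D_j=Y_{n-j+1,n}-Y_{n-j,n}$ for the spacings. Take integers $0\le l<k<n$ with
\begin{equation}
k=k(n)\to\infty,\qquad k/n\to0. \tag{K}
\end{equation}
Hill's statistic $k^{-1}\sum_{l<j\le k}jD_j$ (see \cite{hill}) estimates $1/\gamma$ when $1-F$ is regularly varying with index $-\gamma$, that is, when $F$ lies in the Fr\'echet domain of attraction $D(\varphi_\gamma)$. We denote by $D(\psi_\gamma)$ the Weibull domain of index $\gamma>0$, by $D(\Lambda)$ the Gumbel domain, and by $\cD$ the union of all these domains. To cover $\cD$, Dekkers, Einmahl and de Haan \cite{dedh} added a statistic of order two. Lo \cite{lo} then introduced the sum-product statistics of every integer order,
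\[
T_n(p)=\frac1k\sum_{m=1}^{p}\ \sum_{\substack{s_1+\dots+s_m=p\\ s_j\ge1}}\ \sum_{k\ge i_1>\dots>i_m>l} i_m\prod_{j=1}^m\frac{D_{i_j}^{s_j}}{s_j!}.
\]
By the multinomial formula,
\begin{equation}\label{Tn}
T_n(p)=\frac{1}{k\,p!}\sum_{i=1}^{k}\bigl(Y_{n-i+1,n}\wedge Y_{n-l,n}-Y_{n-k,n}\bigr)^p ,
\end{equation}
which agrees with the integral form (4.5) of \cite{lo}. With $p!=\Gamma(p+1)$, we take \eqref{Tn} as the definition for all real $p>0$. Put
\[
\tau_p(x)=\frac{n}{k\,p!}\,\E(Y_1-x)_+^p,\qquad x_n=G^{-1}(1-k/n),\qquad \tx=Y_{n-k,n}.
\]
The main theorem of \cite{lo} (Theorem 1 there) says that, for $F\in\cD$ and fixed $l$, the finite-dimensional distributions of
\begin{equation}\label{loproc}
\sqrt k\,\bigl(T_n(p)-\tau_p(\tx)\bigr)/\tau_p(x_n),\qquad p=1,2,\dots,
\end{equation}
converge to those of a Gaussian process $I$, called extremal. The behavior for large $p$ is left open at the end of that paper. For fixed orders in the Fr\'echet domain, see also Cs\"org\H{o} and Mason \cite{cm}, Gomes and Martins \cite{gm} and Segers \cite{segers}.

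Power sums of growing order of a full sample were studied by Schlather \cite{schlather} and Bogachev \cite{bogachev}. The work closest to ours is that of Kevei, Oluoch and Viharos \cite{kov}. For $F\in D(\varphi_\gamma)$ and $l=0$, they proved that $T_n(p_n)$, randomly centered and normed, is asymptotically normal if $p_n\to\infty$ and $\liminf(\log k)/p_n>2$. They also found stable limits for faster sequences. These results concern one order for each $n$. Results on the process are available for the related sums $\sum_i e^{pN_i}$ with normal $N_i$. Kabluchko and Klimovsky \cite{kk} proved local functional limit theorems, and Bickel and Chernoff \cite{bc} used a Hungarian construction to obtain a Gumbel law for the standardized supremum.

Our aim is to approximate all the orders $p\le p_n$ at once, for every $F\in\cD$, and to find exactly how large $p_n$ may be. The number of nearly independent margins tends to infinity with $p_n$, so one would expect uniformity to require more than normality at the top order. Our main result, Theorem \ref{thiff}, shows that it does not. Separating the largest observations and using a weighted approximation for the others is the method of \cite{cchm} and \cite{chm}. What we add is a bound on both parts, for all orders together, in terms of a single Lindeberg ratio.

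The results are stated in Section 2. Section 3 contains lemmas on the powers of a monotone function, and the theorems are proved in Section 4. We use \cite{dhf} for extreme value theory and regular variation, and \cite{aw} for Rice's formula and the inequalities of Slepian and Sudakov--Fernique.

\section{STATEMENT AND DESCRIPTION OF THE RESULTS}

We first define the quantities in which the results are expressed.

\begin{definition}\label{defprofile}
A \emph{profile} is a nonincreasing function $h:(0,1)\to[0,\infty)$ such that $0<\mu(q)=\int_0^1h^q<\infty$ for all $q>0$. We put $\chi=\log\mu$, $f_p=h^p/\sqrt{\mu(2p)}$ and
\begin{gather*}
\rho(p)=\int_0^1f_p,\qquad r(p,q)=\int_0^1f_pf_q,\\
\lambda(p)=\int_0^{1/k}f_p^2,\qquad L(P)=\int_1^P\sqrt{\chi''(2p)}\,dp .
\end{gather*}
We call $\lambda(p)$ the \emph{Lindeberg ratio} of order $p$.
\end{definition}

The numbers $\chi''(q)$ and $\chi'''(q)$ are the second and third cumulants of $\log h$ under the probability $h^q\,du/\mu(q)$. We have $\|f_p\|_2=1$ and $\|\partial_pf_p\|_2^2=\chi''(2p)$, so $L$ is the arc length of the curve $p\mapsto f_p$ in $L^2(0,1)$. Multiplying $h$ by a constant changes none of $f_p,\rho,r,\lambda,L,\chi'',\chi'''$.

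Let $\bG=1-G$, $Q(u)=G^{-1}(1-u)$ and $y_0=Q(0+)$. We represent $Y_{n-i+1,n}$ as $Q(U_{i,n})$, with uniform order statistics $U_{i,n}$, and set
\[
V_n=U_{k+1,n},\qquad \zeta_n=\sqrt k\,(1-nV_n/k),\qquad h_n(u)=Q(V_nu)-Q(V_n).
\]
Under (K), $\zeta_n$ is asymptotically standard normal. If $G$ has finite moments of all orders and no atom at $y_0$, then $h_n$ is a profile. This is the case for every $F\in\cD$. The quantities attached to $h_n$ carry the subscript $n$, and they depend on the sample through $V_n$ only. The standardized form of \eqref{loproc} is
\[
Z_n(p)=\frac{\sqrt k\;p!\,\bigl(T_n(p)-\tau_p(\tx)\bigr)}{\sqrt{\mu_n(2p)}} .
\]

\subsection{THE GAUSSIAN PROCESSES}

Let $F\in\cD$. For $u>0$ put $h_*(u)=\gamma(1-u^{1/\gamma})$ if $F\in D(\psi_\gamma)$, and $h_*(u)=\log(1/u)$ otherwise. It is classical (\cite[Section 3.5 and Appendix B]{dhf}) that there is a positive function $a$, regularly varying at $0$, such that
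\begin{equation}\label{doa}
\lim_{v\to0}\frac{Q(vu)-Q(v)}{a(v)}=h_*(u)\quad\text{locally uniformly in }u>0.
\end{equation}
Moreover, for each $\varepsilon>0$ and all small $v$,
\begin{equation}\label{potter}
Q(vu)-Q(v)\le C_\varepsilon\,a(v)\,u^{-\varepsilon},\qquad 0<u<1 .
\end{equation}
We take $a=1/\gamma$ on $D(\varphi_\gamma)$ and $a=(y_0-Q)/\gamma$ on $D(\psi_\gamma)$. The quantities attached to the restriction of $h_*$ to $(0,1)$ carry a star. Outside the Weibull domain,
\[
\mu_*(q)=q!,\qquad \chi_*''(q)\sim 1/q,\qquad L_*(P)\sim\sqrt{2P},
\]
as $q,P\to\infty$, while on $D(\psi_\gamma)$,
\[
\mu_*(q)=\frac{\gamma^q\,q!\,\Gamma(\gamma+1)}{\Gamma(\gamma+q+1)},\qquad \chi_*''(q)\sim\gamma/q^2,\qquad L_*(P)\sim\frac{\sqrt\gamma}{2}\log P .
\]

\begin{definition}
Let $W$ be a Wiener process. The \emph{standardized extremal process} is $J(p)=\int_0^1f_{*,p}\,dW$, and the \emph{extremal process} is $I(p)=J(p)/\rho_*(p)$.
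\end{definition}

\begin{remark}
The covariance of $I$ is $\mu_*(p+q)/(\mu_*(p)\mu_*(q))$. For integers it equals
\[
\binom{p+q}{p}\prod_{j=1}^p\frac{\gamma+j}{\gamma+q+j},
\]
where the product is replaced by $1$ outside the Weibull domain. This replaces the recursions of \cite{lo}. It also shows that the entries $9$, $11$, $29$ of Table 2.8 there should read $10$, $15$, $35$.
\end{remark}

For growing orders the approximating process has to follow the actual profile.

\begin{definition}
Let $B_n$ be a Brownian bridge independent of $V_n$. The \emph{accompanying process} is
\[
\cG_n(p)=\int_0^1f_{n,p}\,dB_n+\zeta_n\rho_n(p),\qquad p>0 .
\]
\end{definition}

Given $V_n$, this process is Gaussian, with covariance $r_n(p,q)-\rho_n(p)\rho_n(q)$.

\subsection{LIMIT THEOREMS FOR $T_n(p)$, $p\le p_n$}

The first theorem is non-asymptotic and does not require $F\in\cD$.

\begin{theorem}\label{thbound}
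There is an absolute constant $C$ with the following property. Let $G$ have finite moments of all orders and no atom at $y_0$, and let $0\le l<k<n$. Then $T_n$ and $\cG_n$ can be defined on one probability space so that, for every $P>0$, on the event $\{\lambda_n(P)\le1/2\}$,
\[
\E\Bigl(\sup_{0<p\le P}|Z_n(p)-\cG_n(p)|\ \Big|\ V_n\Bigr)\le C\sqrt{\lambda_n(P)}\,\Bigl(l+\log\frac1{\lambda_n(P)}\Bigr).
\]
\end{theorem}

In the remaining theorems, $F\in\cD$, $l$ is fixed, $k$ satisfies (K), and $p_n\ge1$ is a non-random sequence. Here is the main result.

\begin{theorem}\label{thiff}
The following are equivalent.
\begin{enumerate}
\item[(a)] The Lindeberg condition holds at the top order:
\begin{equation}
\lambda_n(p_n)\toP0 . \tag{LC}
\end{equation}
\item[(b)] $T_n$ and $\cG_n$ can be defined on one probability space so that
\[
\sup_{1\le p\le p_n}|Z_n(p)-\cG_n(p)|\toP0 .
\]
\item[(c)] $Z_n(p_n)$ converges in distribution to the standard normal law.
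\end{enumerate}
\end{theorem}

To make (LC) explicit, define the \emph{critical order}
\[
p_n^*=\frac{Q(1/n)-Q(k/n)}{2\,a(1/n)},
\]
and consider the condition
\begin{equation}
\text{the function $a$ in \eqref{doa} can be chosen nondecreasing near }0 . \tag{M}
\end{equation}
It always holds in the Fr\'echet and Weibull domains. In the Gumbel domain it holds for normal, lognormal and gamma tails, among others.

\begin{theorem}\label{thcrit}
\begin{enumerate}
\item[(a)] If $F\in D(\psi_\gamma)$, then (LC) holds if and only if $p_n/p_n^*\to0$. Here $p_n^*=k^{1/\gamma+o(1)}$.
\item[(b)] Let $F\in D(\varphi_\gamma)$, or let $F\in D(\Lambda)$ satisfy (M). Then (LC) holds if $\limsup p_n/p_n^*<1$ and fails if $\limsup p_n/p_n^*>1$. On $D(\varphi_\gamma)$ we have $p_n^*\sim\frac12\log k$.
\end{enumerate}
\end{theorem}

We now return to the fixed limiting process. Part (a) below contains Theorem 1 of \cite{lo}. Let $C_0$ be the space of continuous functions on $[1,\infty)$ that vanish at infinity, with the supremum norm.

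\begin{theorem}\label{thweight}
\begin{enumerate}
\item[(a)] For each $P>1$, $Z_n$ converges to $J$, and the process \eqref{loproc} with real $p$ converges to $I$, in distribution in $C[1,P]$.
\item[(b)] Assume (M), (LC) and $p_n\to\infty$. Let $w$ be positive, continuous and nondecreasing on $[1,\infty)$. Then $Z_n(\cdot\wedge p_n)/w$ converges to $J/w$ in distribution in $C_0$ if and only if
\begin{equation}\label{weight}
w(p)^2/\log L_*(p)\to\infty\qquad(p\to\infty).
\end{equation}
\end{enumerate}
\end{theorem}

Thus $w$ must grow faster than $\sqrt{\log\log p}$ in the Weibull domain and faster than $\sqrt{\log p}$ elsewhere. The last theorem concerns the unweighted maximum. For $F\in D(\varphi_\gamma)$ put
\[
\varepsilon(y)=\sup_{z\ge y}\ \sup_{0\le t\le1}\Bigl|\log\frac{\bG(z+t)}{\bG(z)}+\gamma t\Bigr|,
\]
which tends to $0$ as $y\to\infty$.

\begin{theorem}\label{thmax}
Assume (LC), $p_n\to\infty$, and one of the following:
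\begin{enumerate}
\item[(i)] $F\in D(\psi_\gamma)$;
\item[(ii)] $F\in D(\varphi_\gamma)$ and $\sqrt{p_n}\,\varepsilon(x_n-1)\to0$;
\item[(iii)] $G$ has a nonincreasing log-concave density on some interval $(y_1,y_0)$.
\end{enumerate}
Then, for every real $x$,
\[
\PP\Bigl(\frac12\Bigl(\max_{1\le p\le p_n}Z_n(p)\Bigr)^2-\log\frac{L_n(p_n)}{2\pi}\le x\Bigr)\to\exp(-e^{-x}).
\]
One may replace $L_n(p_n)$ by $\frac12\sqrt\gamma\log p_n$ in case (i) and by $\sqrt{2p_n}$ in case (ii).
\end{theorem}

\begin{remark}
When $p_n\to\infty$ we have $\rho_n(p_n)\toP0$ (Lemma \ref{lemlocal}), so our standardization is equivalent to the random one in \cite{kov}. The central limit theorem of \cite{kov} quoted above is therefore the margin $p=p_n$ of Theorems \ref{thiff} and \ref{thcrit}(b). Condition (LC) also decides the boundary cases. If $1-F(x)=x^{-\gamma}$, then $\lambda_n(p)$ is the probability that a gamma variable of shape $2p+1$ exceeds $\log k$. So (LC) holds exactly when $(\log k-2p_n)/\sqrt{\log k}\to\infty$.
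\end{remark}

\begin{remark}
The exponent $1/2$ in Theorem \ref{thbound} cannot be increased. Take $G$ uniform on $(0,1)$, $l=0$ and $P=2$, so that $\lambda_n(2)\sim5/k$. Then $S=Z_n(2)-\zeta_n\rho_n(2)$ is $k^{-1/2}$ times a sum of $k$ independent copies of a fixed bounded centered variable with nonzero third moment. Expanding its characteristic function gives $|\E\sin S|\ge ck^{-1/2}$ for large $k$. The same expectation vanishes for a centered Gaussian variable. Hence $\E|Z_n(2)-\cG_n(2)|\ge ck^{-1/2}$ in every coupling.
\end{remark}

\section{TECHNICAL LEMMAS CONCERNING POWERS OF A PROFILE}

\subsection{THE LINDEBERG RATIO}

\begin{lemma}\label{lemelem}
For any profile, $\lambda$ is nondecreasing and $\rho$ is nonincreasing. Moreover, $\rho(p)\le r(1,p)$ for $p\ge1$, and $\lambda(p)\le r(p,P)$ whenever $p\le P$ and $\lambda(P)\le1/2$.
\end{lemma}

\begin{proof}
If $h(1/k)=0$, then $\lambda\equiv1$. Otherwise scale $h$ so that $h(1/k)=1$. Then $\int_0^{1/k}h^{2p}$ is nondecreasing in $p$ and $\int_{1/k}^1h^{2p}$ is nonincreasing, so $\lambda$ is nondecreasing. Since $\chi$ is convex, $(\log\rho)'(p)=\chi'(p)-\chi'(2p)\le0$. For $p\ge1$, convexity also gives $\mu(p+1)/\mu(p)\ge\mu(2)/\mu(1)\ge\sqrt{\mu(2)}$, which means $r(1,p)\ge\rho(p)$.

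Finally, $f_P/f_p$ is nonincreasing on $\{h>0\}$. So either $f_P\ge f_p$ on $(0,1/k)$, or $f_P\le f_p$ on $(1/k,1)$. In the first case $r(p,P)\ge\lambda(p)$. In the second, $r(p,P)\ge1-\lambda(P)\ge1/2\ge\lambda(p)$.
\end{proof}

\subsection{COUPLING OF ALL THE POWERS}

We use the inequality of Mason and van Zwet \cite{mvz}. There are absolute constants $c_1,c_2,c_3>0$ and, for each $k$, independent uniform variables $\xi_1,\dots,\xi_k$ and a Brownian bridge $B$ on one space, such that $\alpha_k(u)=k^{-1/2}\sum_i(1_{\{\xi_i\le u\}}-u)$ satisfies
\begin{equation}\label{mvz}
\PP\Bigl(\sup_{0\le u\le d/k}\sqrt k\,|\alpha_k(u)-B(u)|>c_1\log d+x\Bigr)\le c_2e^{-c_3x}
\end{equation}
for $1\le d\le k$ and $x\ge0$. Apply this with $d=2^j\wedge k$ and with $(j+1)x$ in place of $x$, and sum over $j\ge0$. It follows that
\begin{equation}\label{Delta}
\Delta=\sup_{0\le u\le1}\frac{\sqrt k\,|\alpha_k(u)-B(u)|}{\log(e+ku)}
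\end{equation}
has an exponential tail uniformly in $k$. In particular, $\E\Delta$ is bounded by an absolute constant.

Let $\xi_{1,k}\le\dots\le\xi_{k,k}$ be the order statistics. For a profile $h$ and $0\le l<k$, put
\begin{equation}\label{Sp}
S(p)=\frac1{\sqrt k}\sum_{i=1}^k\bigl(f_p(\xi_i\vee\xi_{l+1,k})-\rho(p)\bigr).
\end{equation}

\begin{lemma}\label{lemcouple}
On this space, for every profile and every $P>0$ with $\lambda=\lambda(P)\le1/2$,
\[
\E\sup_{0<p\le P}\Bigl|S(p)-\int_0^1f_p\,dB\Bigr|\le C\sqrt\lambda\,\bigl(l+\log(1/\lambda)\bigr),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $\lambda<1$, we may scale $h$ so that $h(1/k)=1$. Put $m_0=\int_0^{1/k}h^{2P}$ and $m_1=\int_{1/k}^1h^{2P}$. As $h\ge1$ on $(0,1/k)$ and $h\le1$ on $(1/k,1)$,
\begin{equation}\label{m01}
1/k\le m_0\le2\lambda m_1,\qquad \mu(2p)\ge m_1\quad(0<p\le P).
\end{equation}

For a nonincreasing $f\ge0$ with finite moments of all orders, let $\nu_f(t)$ be the length of $\{f>t\}$, and put
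\[
B[f]=\int_0^\infty B(\nu_f(t))\,dt,\qquad \alpha_k[f]=\int_0^\infty\alpha_k(\nu_f(t))\,dt .
\]
Then $B[f]$ is a version of $\int f\,dB$. Also $\alpha_k[f]=k^{-1/2}\sum_i(f(\xi_i)-\int f)$ if $f$ is continuous at the $\xi_i$. Almost surely this holds for $h$, and hence for all the functions used below. The formula $B[h^p]=\int_0^\infty pt^{p-1}B(\nu_h(t))\,dt$ gives a version that is smooth in $p>0$. Write
\[
h^p=g_p+e_p,\qquad g_p=h^p\wedge1,\qquad e_p=(h^p-1)_+ .
\]
Both functionals are additive over this decomposition.

\emph{The bounded part.} We have $\nu_{g_p}(t)\le\mu(2p)/t^2$, and $\nu_{g_p}(t)=0$ for $t\ge1$. By \eqref{Delta},
\[
\frac{|\alpha_k[g_p]-B[g_p]|}{\sqrt{\mu(2p)}}\le\frac{\Delta}{\sqrt{k\mu(2p)}}\int_0^1\log\Bigl(e+\frac{k\mu(2p)}{t^2}\Bigr)dt\le\Delta\,\Psi(k\mu(2p)),
\]
where $\Psi(x)=x^{-1/2}(2+\log(e+x))$ is decreasing. By \eqref{m01}, $k\mu(2p)\ge1/(2\lambda)$. So the left side is at most $C\Delta\sqrt\lambda\log(1/\lambda)$, for all $p\le P$ simultaneously.

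\emph{The extreme part.} The functions $e_p$ vanish outside $(0,1/k)$ and increase pointwise with $p$, starting from $e_0=0$. Also $\|e_P\|_2^2\le m_0$ and $\int e_P\le\sqrt{m_0/k}$. Therefore
\[
\E\sup_{p\le P}|\alpha_k[e_p]|\le2\sqrt k\int_0^1e_P\le2\sqrt{m_0}.
\]
For $q\le p$, the inequalities $0\le e_q\le e_p$ give
\[
\E(B[e_p]-B[e_q])^2\le\|e_p-e_q\|_2^2\le\|e_p\|_2^2-\|e_q\|_2^2 .
\]
The right side is the variance of the increment of $p\mapsto W(\|e_p\|_2^2)$. By the Sudakov--Fernique inequality, symmetry and $B[e_0]=0$,
\[
\E\sup_{p\le P}|B[e_p]|\le2\,\E\sup_{t\le m_0}W(t)\le2\sqrt{m_0}.
\]

\emph{The effect of $l$.} Replacing each $\xi_i$ by $\xi_i\vee\xi_{l+1,k}$ lowers $k^{-1/2}\sum_ih^p(\xi_i)$ by at most
\[
k^{-1/2}\sum_{i\le l}h^p(\xi_{i,k})\le k^{-1/2}\Bigl(l+\sum_{i\le k}e_P(\xi_i)\Bigr).
\]
This bound does not depend on $p$, and its mean is at most $(l+1)\sqrt{m_0}$.

It remains to divide the last three bounds by $\sqrt{\mu(2p)}\ge\sqrt{m_1}$ and to use $m_0/m_1\le2\lambda$.
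\end{proof}

\subsection{THE MAXIMUM OF THE GAUSSIAN PROCESS}

For a profile $h$, the process $J_h(p)=\int f_p\,dW$ is smooth and has variance one and correlation $r$. Its derivative has standard deviation $L'$. With $\Phi$ the standard normal d.f., Rice's formula for the mean number of upcrossings gives
\begin{equation}\label{rice}
\PP\Bigl(\max_{[p,q]}J_h>u\Bigr)\le1-\Phi(u)+\frac{L(q)-L(p)}{2\pi}\,e^{-u^2/2}.
\end{equation}
We also need the following result from \cite[Section 8.2]{llr}. Suppose that a centered stationary Gaussian process has a covariance which is $1-bt^2+o(t^2)$ at $0$, with $b>0$, and $o(1/\log t)$ at infinity. If $\ell\to\infty$ and $(\ell/2\pi)e^{-u^2/2}\to y$, then the probability that the process stays below $u$ on $[0,\ell]$ tends to $\exp(-\sqrt{2b}\,y)$.

\begin{lemma}\label{lemgauss}
Let $h_n$ be non-random profiles, and let $[p_n',p_n'']$ be intervals with $\ell_n=L_n(p_n'')-L_n(p_n')\to\infty$. Suppose that, for a constant $A$,
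\begin{equation}\label{skew}
\chi_n''>0\quad\text{and}\quad|\chi_n'''|\le A\,(\chi_n'')^{3/2}
\end{equation}
on $[2p_n',2p_n'']$. Then there is $c=c(A)>0$ such that $r_n(p,q)\le e^{-ct}$ whenever $p,q\in[p_n',p_n'']$ and $t=L_n(q)-L_n(p)\ge1$. Moreover, with $u_n=(2\log(\ell_n/2\pi)+2x)^{1/2}$,
\[
\PP\Bigl(\max_{[p_n',p_n'']}J_{h_n}\le u_n\Bigr)\to\exp(-e^{-x}).
\]
\end{lemma}

\begin{proof}
We drop the index $n$. For $p<q$,
\[
d(p,q):=-\log r(p,q)=\frac12\int_p^q\!\!\int_p^q\chi''(s+s')\,ds\,ds' .
\]
Hence $d$ is superadditive over adjacent intervals. Put $\sigma=L'$. By \eqref{skew}, $|(\log\sigma)'|\le A\sigma$, so $\log\sigma$ is $A$-Lipschitz as a function of arc length.

Fix $\delta\in(0,1]$, and put $b=e^{-2A\delta}/2$ and $t=L(q)-L(p)$. If $t\le\delta$, then $\min\sigma\ge e^{-A\delta}\max\sigma$ on $[p,q]$, and so
\[
d(p,q)\ge\tfrac12(q-p)^2\min\sigma^2\ge bt^2 .
\]
If $t>\delta$, cut the arc into pieces with lengths in $[\delta/2,\delta]$. Superadditivity gives $d(p,q)\ge b\delta t/2$. Taking $\delta=1$ proves the first claim. Since $\log\cosh z\le\min(z^2/2,z)$ for $z\ge0$, the two bounds also give
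\[
r(p,q)\le R(t):=\cosh(4t/\delta)^{-b\delta^2/8}.
\]
The function $R$ is a correlation function. Indeed, for $\beta>0$, the process $s\mapsto\int_0^\infty\exp(-e^{2s}y)\,y^{(\beta-1)/2}\,dW(y)$ has correlation $\cosh(s-s')^{-\beta}$. Further, $R(t)=1-bt^2+o(t^2)$ and $R$ decays exponentially. By Slepian's inequality and the result quoted above, the upper limit of our probability is at most $\exp(-e^{-A\delta}e^{-x})$. Now let $\delta\to0$.

For the lower bound, cut the arc into $\lceil\ell_n\rceil$ pieces of length at most one. As $r\ge0$, Slepian's inequality allows us to make the pieces independent. By \eqref{rice}, the probability is at least
\[
\bigl(\Phi(u_n)-e^{-u_n^2/2}/2\pi\bigr)^{\lceil\ell_n\rceil}.
\]
This tends to $\exp(-e^{-x})$, because $1-\Phi(u)=o(e^{-u^2/2})$.
\end{proof}

\subsection{PROFILES IN THE EXTREMAL DOMAIN}

In this subsection $F\in\cD$, $v_n\sim k/n$ is non-random, and $h_n(u)=Q(v_nu)-Q(v_n)$.

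\begin{lemma}\label{lemlocal}
Uniformly for $p$ in compact subsets of $(0,\infty)$, we have $\mu_n(p)/a(v_n)^p\to\mu_*(p)$, $\chi_n''(p)\to\chi_*''(p)$, $\chi_n'''(p)\to\chi_*'''(p)$ and
\[
\|f_{n,p}-f_{*,p}\|_2+\|\partial_p(f_{n,p}-f_{*,p})\|_2\to0 .
\]
Moreover, $\lambda_n(P)\to0$ for fixed $P$, and $\sup_{p\ge1}|\rho_n(p)-\rho_*(p)|\to0$, where $\rho_*(p)\to0$ as $p\to\infty$.
\end{lemma}

\begin{proof}
For $p$ in a compact set and $j\le3$, the functions $y^p(\log y)^j$ are jointly continuous in $p$ and $y\ge0$, and are bounded in absolute value by one polynomial in $y$. So \eqref{doa}, \eqref{potter} and dominated convergence give the first assertions. The convergence of $f_{n,P}$ in $L^2$ gives $\lambda_n(P)\to0$. The formulas for $\mu_*$ show that $\rho_*(p)\to0$. Since each $\rho_n$ is nonincreasing, its locally uniform convergence is uniform on $[1,\infty)$.
\end{proof}

\begin{lemma}\label{lemskew}
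In each of the cases (i)--(iii) of Theorem \ref{thmax}, there is $A$ such that \eqref{skew} holds on $[2,2p_n]$ for all large $n$. Furthermore, $\chi_n''/\chi_*''\to1$ uniformly on $[2,\infty)$ in case (i), and uniformly on $[2,2p_n]$ in case (ii).
\end{lemma}

\begin{proof}
In cases (i) and (ii), Lemma \ref{lemlocal} and a subsequence argument leave only the sequences $q=q_n\to\infty$ to be examined. We use the fact that convergence of moment generating functions near $0$ implies convergence of cumulants.

\emph{Case (i).} Divide $h_n$ by $\delta_n=y_0-Q(v_n)$, which tends to $0$. The set $\{h_n>e^{-t}\}$ then has length $H(t)=\bG(y_0-\delta_n(1-e^{-t}))/v_n$, and
\[
\mu_n(zq)=z\int_0^\infty e^{-zt}H(t/q)\,dt,\qquad z>0 .
\]
The function $\bG(y_0-\cdot)$ is regularly varying at $0$ with index $\gamma$. The ratio $(1-e^{-t/q})/(1-e^{-1/q})$ tends to $t$ and is at most $\max(1,t)$. Hence $H(t/q)/H(1/q)\to t^\gamma$, and by Potter's bounds this quotient is at most $C(1+t)^{\gamma+1}$. It follows that $\mu_n(zq)/\mu_n(q)\to z^{-\gamma}$. The left side is the moment generating function, at $z-1$, of $q\log h_n$ under $h_n^q\,du/\mu_n(q)$. Thus $q^2\chi_n''(q)\to\gamma$ and $q^3\chi_n'''(q)\to-2\gamma$.

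\emph{Case (ii).} Here $q\le2p_n$. Multiply $h_n$ by $\gamma$, and write
\[
\bG(Q(v_n)+t/\gamma)/v_n=c_ne^{-t+\eta(t)},\qquad t>0,
\]
with $\eta(q)=0$. Since $Q(v_n)-x_n\to0$, we have $|\eta(t)|\le\varepsilon(x_n-1)(1+|t-q|/\gamma)$ for large $n$. If $\Theta$ is a gamma variable of shape $q'$, then $\mu_n(q')=c_n\Gamma(q'+1)\,\E e^{\eta(\Theta)}$.

Take $q'=q+z\sqrt q$ with $z$ fixed. Then $\E\exp(|\Theta-q|/\sqrt q)$ is bounded and $\sqrt q\,\varepsilon(x_n-1)\to0$, so $\E e^{\eta(\Theta)}\to1$. By Stirling's formula,
\[
q^{-z\sqrt q}\,\mu_n(q+z\sqrt q)/\mu_n(q)\to e^{z^2/2}.
\]
The left side is the moment generating function of $\sqrt q\log(h_n/q)$ under $h_n^q\,du/\mu_n(q)$. Thus $q\chi_n''(q)\to1$ and $q^{3/2}\chi_n'''(q)\to0$.

\emph{Case (iii).} For large $n$, the variable $\log h_n$ has, under $h_n^q\,du/\mu_n(q)$, a density proportional to $e^{(q+1)s}G'(Q(v_n)+e^s)$. This density is log-concave, because $\log G'$ is concave and nonincreasing while $e^s$ is convex. A log-concave variable $\xi$ satisfies $\E|\xi-\E\xi|^3\le A(\operatorname{Var}\xi)^{3/2}$ with an absolute constant $A$ (see \cite[Section 5]{lv}). This gives \eqref{skew}.
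\end{proof}

\section{PROOFS OF THE THEOREMS}

The ratios $U_{i,n}/V_n$, $i\le k$, are independent of $V_n$ and are distributed as the order statistics of $k$ uniform variables. We therefore take $(\xi_1,\dots,\xi_k,B_n)$ as in \eqref{mvz}, independent of $V_n$, and set $U_{i,n}=V_n\xi_{i,k}$. Then
\[
p!\,T_n(p)=\frac1k\sum_{i=1}^kh_n(\xi_i\vee\xi_{l+1,k})^p,\qquad p!\,\tau_p(\tx)=\frac{nV_n}{k}\,\mu_n(p).
\]
If $S_n$ denotes the process \eqref{Sp} for the profile $h_n$, this gives
\begin{equation}\label{rep}
Z_n(p)=S_n(p)+\zeta_n\rho_n(p).
\end{equation}
We add an independent standard normal variable $N$ and put
\begin{equation}\label{Jn}
J_n(p)=\cG_n(p)+(N-\zeta_n)\rho_n(p).
\end{equation}
Since $B_n(u)+uN$ is a Wiener process, $J_n$ is, given $V_n$, the process $J_{h_n}$ of Section 3.

Call a non-random sequence $v_n$ of values of $V_n$ \emph{admissible} if $\zeta_n$ is bounded along it and, when (LC) is assumed, $\lambda_n(p_n)\to0$ along it. For every $\eta>0$ there are sets $A_n$ with $\liminf\PP(V_n\in A_n)\ge1-\eta$ such that every sequence $v_n\in A_n$ is admissible. So a function of $V_n$, such as a conditional probability, converges in probability if it converges to the same constant along all admissible sequences. Lemmas \ref{lemlocal} and \ref{lemskew} apply to these sequences.

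\subsection{PROOF OF THEOREM \ref{thbound}}

By \eqref{rep}, $Z_n(p)-\cG_n(p)=S_n(p)-\int f_{n,p}\,dB_n$. Apply Lemma \ref{lemcouple} for each value of $V_n$. \qed

\subsection{PROOF OF THEOREM \ref{thiff}}

Theorem \ref{thbound} and the conditional Markov inequality show that (a) implies (b). Next,
\[
\E e^{it\cG_n(p_n)}=\E\exp\Bigl(it\zeta_n\rho_n(p_n)-\frac{t^2}2\bigl(1-\rho_n(p_n)^2\bigr)\Bigr).
\]
By Lemma \ref{lemlocal}, we may replace $\rho_n(p_n)$ by the non-random number $\rho_*(p_n)\in[0,1]$. As $\zeta_n$ is asymptotically standard normal, the limit is $e^{-t^2/2}$. So (b) implies (c).

Now assume (c). By passing to subsequences, we may suppose that $p_n$ is bounded or tends to infinity. In the first case (a) follows from Lemmas \ref{lemelem} and \ref{lemlocal}. In the second, $\rho_n(p_n)\toP0$, so $S_n(p_n)$ is asymptotically standard normal. Put $g_n(s)=k^{-1/2}f_{n,p_n}(s/k)$ for $0<s<k$. This function is nonincreasing and depends on $V_n$ only, and
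\begin{gather*}
\int_0^kg_n^2=1,\qquad\lambda_n(p_n)=\int_0^1g_n^2,\\
S_n(p_n)=\sum_{i=1}^kg_n\bigl(k(\xi_i\vee\xi_{l+1,k})\bigr)-\int_0^kg_n .
\end{gather*}

We claim that $g_n(s)\toP0$ for each $s\in(0,1]$. If not, there is $\delta>0$ with $\PP(g_n(s)\ge\delta)\ge\delta$ along a subsequence. Fix $m>l$. The event that exactly $m$ of the points $k\xi_i$ fall in $(0,s)$ is independent of $V_n$, and its probability tends to $e^{-s}s^m/m!$. On this event the $m$ corresponding terms are each at least $g_n(s)$. Given the event and $V_n$, the sum of the other terms has variance at most $1$ and mean
\[
\frac{k-m}{k-s}\int_s^kg_n\ge\int_0^kg_n-2
\]
for large $k$, because $\int_0^sg_n\le1$ and $\int_0^kg_n\le\sqrt k$. By Chebyshev's inequality, $S_n(p_n)\ge mg_n(s)-4$ with conditional probability at least $3/4$. In the limit,
\[
1-\Phi(m\delta-4)\ge\tfrac34\,\delta\,e^{-s}s^m/m!\qquad\text{for all }m>l .
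\]
This is false for large $m$, which proves the claim.

We can therefore choose $s_n\to0$ so slowly that $g_n(s_n)\toP0$. Let
\[
S_n'=\sum_{i=1}^kg_n(k\xi_i)1_{\{k\xi_i\ge s_n\}}-\int_{s_n}^kg_n .
\]
With probability at least $1-s_n$, no $k\xi_i$ is below $s_n$, and then $|S_n(p_n)-S_n'|\le lg_n(s_n)+\sqrt{s_n}$. So $S_n'$ is asymptotically standard normal, and Fatou's lemma gives $\liminf\E(S_n')^2\ge1$. On the other hand, $\E(S_n')^2\le1-\E\int_0^{s_n}g_n^2$. Hence
\[
\lambda_n(p_n)\le\int_0^{s_n}g_n^2+g_n(s_n)^2\toP0 ,
\]
which is (a). \qed

\subsection{PROOF OF THEOREM \ref{thcrit}}

As $\lambda_n$ is monotone, it suffices to find the limit of $\lambda_n(\theta p_n^*)$, for fixed $\theta>0$, along an admissible sequence. Put $\omega_n=v_n/k\sim1/n$ and $H_n=Q(\omega_n)-Q(v_n)$.

For each $s>1$ and large $n$, the difference $Q(1/n)-Q(k/n)$ is at least $Q(1/n)-Q(s/n)\sim|h_*(s)|a(1/n)$. So $p_n^*\to\infty$. The same difference is also at least $Q(k/2n)-Q(k/n)\sim h_*(1/2)a(k/n)$. By \eqref{doa}, it differs from $H_n$ by $o(a(1/n))+o(a(k/n))$. Therefore
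\[
\theta_n:=2\theta p_n^*a(\omega_n)/H_n\to\theta .
\]
For $0<s<k$ put
\[
E_n(s)=\frac{Q(\omega_ns)-Q(\omega_n)}{a(\omega_n)},\qquad \pi_n(s)=\Bigl(1+\frac{a(\omega_n)}{H_n}E_n(s)\Bigr)^{2\theta p_n^*}.
\]
The base of this power is $h_n(s/k)/h_n(1/k)$. Consequently
\begin{equation}\label{pi}
\lambda_n(\theta p_n^*)=\frac{\int_0^1\pi_n}{\int_0^k\pi_n},\qquad \pi_n(s)\to e^{\theta h_*(s)},\qquad\pi_n(s)\le e^{\theta_nE_n(s)}.
\end{equation}

(a) Here $E_n(s)=\gamma(1-a(\omega_ns)/a(\omega_n))\le\gamma$, and $a$ has index $1/\gamma$. Potter's bounds give $E_n(s)\le\gamma(1-\frac12s^{1/(2\gamma)})$ for $1\le s<k$ and large $n$. By dominated convergence in \eqref{pi},
\[
\lambda_n(\theta p_n^*)\to\frac1{\Gamma(\gamma)}\int_0^{\gamma\theta}t^{\gamma-1}e^{-t}\,dt .
\]
This limit is positive and tends to $0$ with $\theta$, which proves the equivalence. Potter's bounds also give $p_n^*=\frac\gamma2(a(k/n)/a(1/n)-1)=k^{1/\gamma+o(1)}$.

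(b) Here $Q(u/e)-Q(u)\sim a(u)$ as $u\to0$. Sum this over a geometric progression and use the monotonicity of $a$ and $Q$. For $0<\varepsilon<1$ and all small $v$ we get
\begin{equation}\label{tele}
Q(vs)-Q(v)\le(1+\varepsilon)\,a(v)\,(1+\log(1/s)),\qquad0<s<1 .
\end{equation}
In the same way, $E_n(s)\le-(1-\varepsilon)(\log s-1)$ for $1\le s<k$ and large $n$. The limit of $\pi_n(s)$ is now $s^{-\theta}$.

If $\theta<1$, then $\int_0^1\pi_n$ is bounded by \eqref{pi} and \eqref{tele}, while $\int_1^k\pi_n\to\infty$ by Fatou's lemma. So $\lambda_n(\theta p_n^*)\to0$. If $\theta>1$, then $\int_1^k\pi_n$ is bounded and $\int_0^1\pi_n\to\infty$, so $\lambda_n(\theta p_n^*)\to1$. When $a=1/\gamma$, the same summation gives $Q(1/n)-Q(k/n)\sim\gamma^{-1}\log k$. \qed

\subsection{PROOF OF THEOREM \ref{thweight}}

(a) Condition (LC) holds for the constant sequence $P$, so we may replace $Z_n$ by $\cG_n$. Along an admissible sequence, put $d_p=f_{n,p}-f_{*,p}$. By Lemma \ref{lemlocal},
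\[
\E\sup_{1\le p\le P}\Bigl|\int d_p\,dB_n\Bigr|\le\|d_1\|_2+\int_1^P\|\partial_pd_p\|_2\,dp\to0 .
\]
Hence $Z_n(p)=\int f_{*,p}\,dB_n+\zeta_n\rho_*(p)+o_{\PP}(1)$ uniformly on $[1,P]$. As $\zeta_n$ is independent of $B_n$, the limit is $J$. By Lemma \ref{lemlocal}, applied also with $v_n=k/n$, the factor $\sqrt{\mu_n(2p)}/(p!\,\tau_p(x_n))$ tends to $1/\rho_*(p)$ in probability, uniformly on $[1,P]$. This gives the second assertion.

(b) Assume \eqref{weight} and take an admissible sequence. We first bound the arc length. In the Weibull domain, Lemma \ref{lemskew} gives $L_n(P)\le C\log P$ for all $P\ge1$ and large $n$.

In the other domains, divide $h_n$ by $a(v_n)$. Then \eqref{tele} gives $\chi_n(q)\le Cq^2$ for $q\ge1$, and Jensen's inequality gives $\chi_n(q)\ge q\chi_n(1)\ge-Cq$. By convexity, $\chi_n'(2P)-\chi_n'(2)\le CP$. The Cauchy--Schwarz inequality now yields
\[
L_n(P)^2\le\tfrac12P\bigl(\chi_n'(2P)-\chi_n'(2)\bigr)\le CP^2 .
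\]

Put $P_j=\exp(2^j)$ in the Weibull domain and $P_j=2^j$ otherwise. In both cases $L_n(P_{j+1})\le C2^j$ and $w(P_j)^2/j\to\infty$. By \eqref{rice}, for $\varepsilon>0$,
\[
\PP\Bigl(\sup_{p\ge P_m}\frac{|J_n(p)|}{w(p)}>\varepsilon\Bigr)\le C\sum_{j\ge m}2^je^{-\varepsilon^2w(P_j)^2/2}.
\]
For large $n$, the constant $C$ does not depend on the admissible sequence. The right side tends to $0$ as $m\to\infty$. The same bound holds for $J$, so $J/w\in C_0$ almost surely. By Theorem \ref{thbound} and \eqref{Jn}, $\sup_{1\le p\le p_n}|Z_n-J_n|=O_{\PP}(1)$. Since $w$ increases to infinity,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\PP\Bigl(\sup_{p\ge P_m}\frac{|Z_n(p\wedge p_n)|}{w(p)}>2\varepsilon\Bigr)=0 .
\]
Together with (a), this proves the convergence in $C_0$.

Conversely, suppose that $J/w\in C_0$ almost surely. Then $w$ is unbounded, since each $J(p)$ is standard normal. It follows that $\max_{[1,P]}J/w(P)\to0$ almost surely. The formulas for $\mu_*$ show that $h_*$ satisfies \eqref{skew} on $[2,\infty)$. So Lemma \ref{lemgauss} gives $\max_{[1,P]}J/\sqrt{2\log L_*(P)}\toP1$, and \eqref{weight} follows. \qed

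\subsection{PROOF OF THEOREM \ref{thmax}}

We argue conditionally, along an admissible sequence. Put $\ell_n=L_n(p_n)$. Since $L_n(P)\to L_*(P)$ for each $P$ and $L_*$ is unbounded, $\ell_n\to\infty$. By Lemma \ref{lemskew}, condition \eqref{skew} holds on $[2,2p_n]$. Define $p_n'<p_n''$ by
\[
L_n(p_n')=\sqrt{\ell_n},\qquad L_n(p_n'')=\ell_n-\sqrt{\ell_n}.
\]
Lemmas \ref{lemelem} and \ref{lemgauss} give, for large $n$,
\[
\rho_n(p_n')\le r_n(1,p_n')\le e^{-c\sqrt{\ell_n}},\qquad \lambda_n(p_n'')\le r_n(p_n'',p_n)\le e^{-c\sqrt{\ell_n}} .
\]
By \eqref{Jn} and Lemma \ref{lemcouple} with $P=p_n''$,
\[
\sup_{p_n'\le p\le p_n''}|Z_n(p)-J_n(p)|=o_{\PP}(1/\ell_n).
\]
The arc length of $[p_n',p_n'']$ is equivalent to $\ell_n$. Hence, by Lemma \ref{lemgauss}, the maximum of $Z_n$ over this interval has the stated limit law. In particular, it equals $\sqrt{2\log\ell_n}+o_{\PP}(1)$.

The two remaining intervals each have arc length $\sqrt{\ell_n}$. By \eqref{rice}, $J_n$ stays below $(\frac32\log\ell_n)^{1/2}$ on them with probability tending to one. Since $Z_n-J_n=O_{\PP}(1)$ uniformly on $[1,p_n]$, they do not affect the maximum. Finally, Lemma \ref{lemskew} gives $\ell_n\sim L_*(p_n)$ in cases (i) and (ii). \qed

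\medskip

Two questions are not treated here. One is the non-random centering $\tau_p(x_n)$, which requires regularity of $Q$ already for fixed $p$ (Theorem 2 of \cite{lo}). The other is an explicit critical order for those $F\in D(\Lambda)$ that do not satisfy (M). For them, (LC) is still the exact criterion.

\end{document}
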